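# Short Proofs and a Correction for Culpability over Sequences of Business Rule Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corea, Thimm and Delfmann state that the adjusted Shapley inconsistency value, summed over a sequence of business rule cases, satisfies eight postulates. We derive seven of them from one payment procedure, for finite-valued inconsistency measures satisfying consistency, monotony and free formula independence. Two of the seven, multiset consistency and distribution, need each case to have consistent facts, and we show that this assumption cannot be dropped. The eighth, multiset monotony, is false even for consistent facts. We also obtain the accompanying NP- and #P-completeness results from a single reduction.

## 1 Introduction

A company typically applies one set of business rules to many *cases*, each of which brings its own facts. Suppose that a parcel is oversized ($a$) and booked as express ($b$), while a rule forbids express delivery of oversized parcels. The resulting rule base
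$$\mathcal B_0=\{a,\ b,\ a\to\neg b\}$$
is inconsistent. Since the facts cannot be changed, the blame should go to the rule.

Hunter and Konieczny [5] divide blame among the elements of a knowledge base by the Shapley value. Corea and Thimm [3] adjust this value so that facts pass their blame on to rules. Corea, Thimm and Delfmann [1] sum the adjusted value over all cases. Their main result [1, Propositions 4 and 5, Table 1] says that this sum satisfies eight rationality postulates. Two questions guide this note:

1. Is there one simple reason behind these postulates?
2. Which assumptions does each of them need?

The proof in [1] treats the postulates separately. For distribution, it follows [3] through a chain of rearrangements of triple sums, on top of the efficiency theorem for the ordinary Shapley value. For minimality it appeals to [3]. Independence is obtained by analogy with the argument for monotony, which is invalid.

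Our proof inserts the elements of a case one at a time and pays out each increase in inconsistency at once. The adjusted value is the average payment over all insertion orders. In each single order, the payments telescope and a free rule changes nothing. No efficiency theorem or manipulation of coalition weights is needed. Averaging over orders is Shapley's idea [8] and is familiar in inconsistency measurement [5]. What we add is the observation that the transfer from facts to rules can be made inside each order.

The main result of [1] cannot be proved as printed. Monotony is false, and under the standing assumptions of [1], consistency and distribution can fail when a case has contradictory facts. We give counterexamples and prove the rest (Section 3). We also prove the two completeness results of [1] at full strength by one reduction (Section 4). Section 2 fixes notation, Section 5 concludes, and the proofs are in Appendix A.

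## 2 Preliminaries

**Rule Bases.** A *rule base* $\mathcal B$ is a finite set of *facts*, which are literals, and *rules* $l_1,\dots,l_m\to l_0$, where the $l_i$ are literals and $m\ge1$. We write $\mathcal F(\mathcal B)$ and $\mathcal R(\mathcal B)$ for the two parts. The *minimal model* is the least set of literals that contains the facts and is closed under the rules. The base is *inconsistent* if this set contains an atom and its negation.

Let $\mathsf{MI}(\mathcal B)$ be the family of minimal inconsistent subsets of $\mathcal B$. An element is *free* if it lies in none of them. Let $N(\mathcal B)$ be the set of non-free *rules*. Two observations are immediate from minimality:

- **(O1)** If $B\subseteq\mathcal B$, then $\mathsf{MI}(B)=\{M\in\mathsf{MI}(\mathcal B)\mid M\subseteq B\}$.
- **(O2)** A minimal inconsistent set contains a rule iff its facts are consistent.

**Inconsistency Measures.** An inconsistency measure $\mathcal I$ assigns a non-negative number to each rule base. We take these numbers to be finite throughout, so that their differences are defined. The standing assumptions of [1] are:

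- **(c)** $\mathcal I(B)=0$ iff $B$ is consistent.
- **(m)** $B\subseteq B'$ implies $\mathcal I(B)\le\mathcal I(B')$.
- **(i)** $\mathcal I(B)=\mathcal I(B\setminus\{\alpha\})$ whenever $\alpha$ is free in $B$.

All three hold for $\mathcal I_{\mathsf{MI}}(B)=|\mathsf{MI}(B)|$. They also hold for the drastic measure $\mathcal I_d$, which is $1$ on inconsistent bases and $0$ otherwise.

The *rule-based* measures of [3] replace (c) by rule consistency: $\mathcal I(B)=0$ iff $\mathcal R(B)\cup F$ is consistent for every consistent $F\subseteq\mathcal F(B)$. By (O2), this is equivalent to:

- **(rc)** $\mathcal I(B)=0$ iff $N(B)=\emptyset$.

**Multisets of Rule Bases.** A *multiset* is a tuple $\mathcal M=(\mathcal B_1,\dots,\mathcal B_k)$ of cases $\mathcal B_i=\mathcal F_i\cup\mathcal R$ with a shared rule set $\mathcal R$. It *has consistent facts* if each $\mathcal F_i$ is consistent. Different cases may still contradict each other. A rule is free in $\mathcal M$ if it is free in every case. The multiset $\mathcal M\cup\{r\}$ arises by adding the rule $r$ to every case.

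## 3 Culpability Measures and Their Postulates

### 3.1 Postulates and baseline measures

A culpability measure $\mathcal C$ gives each element $\alpha$ of a base $\mathcal B$ a value $\mathcal C(\mathcal B,\alpha)$, which we take to be $0$ for $\alpha\notin\mathcal B$. Its *$\Sigma$-induced measure* and the largest value of that measure are
$$v(\mathcal M,\alpha)=\sum_{i=1}^k\mathcal C(\mathcal B_i,\alpha),\qquad \hat V(\mathcal M)=\max\big(\{0\}\cup\{v(\mathcal M,r)\mid r\in\mathcal R\}\big).$$
Including $0$ covers $\mathcal R=\emptyset$ and otherwise has no effect on non-negative measures. The postulates of [1] are listed below. DIS and UB refer to an underlying measure $\mathcal I$.

- ***Rule Symmetry* (RS).** Reordering the cases does not change $v$.
- ***Rule Minimality* (RM).** $v(\mathcal M,r)=0$ if $r$ is free in $\mathcal M$.
- ***Multiset Consistency* (CO).** $\hat V(\mathcal M)=0$ iff all cases are consistent.
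- ***Multiset Monotony* (MO).** $\hat V(\mathcal M\cup\{r\})\ge\hat V(\mathcal M)$.
- ***Multiset Free Formula Independence* (IN).** $\hat V(\mathcal M\cup\{r\})=\hat V(\mathcal M)$ if $r$ is free in $\mathcal M\cup\{r\}$.
- ***Distribution* (DIS).** $\sum_{r\in\mathcal R}v(\mathcal M,r)=\sum_i\mathcal I(\mathcal B_i)$.
- ***Upper Bound* (UB).** $\hat V(\mathcal M)\le\sum_i\mathcal I(\mathcal B_i)$.
- ***Fact Minimality* (FM).** $v(\mathcal M,\alpha)=0$ for $\alpha\notin\mathcal R$.

Two baseline measures come from [4]. The value $\mathcal C_\#(\mathcal B,r)$ counts the members of $\mathsf{MI}(\mathcal B)$ that contain $r$, and $\mathcal C_D=\min(1,\mathcal C_\#)$. For completeness, we record their properties from [1], adding the restriction that CO needs.

**Proposition 1.** *The measures induced by $\mathcal C_D$ and $\mathcal C_\#$ satisfy RS, RM, MO and IN. They satisfy CO on multisets with consistent facts.*

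### 3.2 Adjusted Shapley values as average payments

**Definition 1 (Adjusted Shapley value [3]).** Let $|\mathcal B|=n$. For $\alpha\in B\subseteq\mathcal B$, the *coalition payoff* is
$$\mathit{CP}_\alpha(B)=\frac{(|B|-1)!\,(n-|B|)!}{n!}\,\big(\mathcal I(B)-\mathcal I(B\setminus\{\alpha\})\big).$$
A fact has adjusted value $0$. A rule $r$ has adjusted value
$$S^*_r(\mathcal B)=\sum_{B\subseteq\mathcal B:\ r\in B}\mathit{CP}_r(B)\ +\sum_{B\subseteq\mathcal B:\ r\in N(B)}\frac1{|N(B)|}\sum_{f\in\mathcal F(B)}\mathit{CP}_f(B).$$

The second sum is the *additional payoff* of [1, 3]. We have made explicit their convention that it goes only to non-free rules belonging to the coalition $B$. From now on, $v$ is the measure induced by $S^*$.

**Definition 2 (Payment procedure).** For an order $\pi=(\alpha_1,\dots,\alpha_n)$ of $\mathcal B$, let $P_j=\{\alpha_1,\dots,\alpha_j\}$ and $P_0=\emptyset$. Step $j$ releases the amount $\Delta_j=\mathcal I(P_j)-\mathcal I(P_{j-1})$.

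- If $\alpha_j$ is a rule, it receives $\Delta_j$.
- If $\alpha_j$ is a fact, the rules in $N(P_j)$ share $\Delta_j$ equally. If there are none, $\Delta_j$ is discarded.

Let $p_r(\pi)$ be the total received by the rule $r$, and $d(\pi)$ the total discarded.

**Proposition 2.** *$S^*_r(\mathcal B)$ is the average of $p_r(\pi)$ over all orders $\pi$ of $\mathcal B$.*

*Example 1.* Take $\mathcal B_0$ and $\mathcal I_d$. In every order, the first two steps release $0$ and the third releases $1$. The rule $a\to\neg b$ receives this unit whichever element comes last, so its value is $1$.

We can now state the main result.

**Proposition 3 (Main result).** *Let $\mathcal I$ be a finite-valued inconsistency measure.*

1. *RS and FM hold.*
2. *Under (i), RM and IN hold.*
3. *Under (m), $v$ is non-negative and UB holds.*
4. *Under (c), DIS and CO hold on multisets with consistent facts.*
5. *Under (rc), DIS holds on all multisets, and $\hat V(\mathcal M)=0$ iff all rules are free in $\mathcal M$.*

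The remaining claims of [1, Propositions 4 and 5] are false.

**Proposition 4.**

1. *MO fails for $\mathcal I_d$ and for $\mathcal I_{\mathsf{MI}}$, even on multisets with consistent facts.*
2. *Under (c) and (m), DIS fails on every multiset in which some fact set is inconsistent.*
3. *If inconsistent fact sets are allowed, no measure satisfies both RM and CO.*

The argument for MO in [1] infers that $S^*$ grows because $\mathcal I$ grows. However, $S^*$ depends on the increments of $\mathcal I$, and a new rule can take over a payment that went to an old one. What remains true is that the *total* blame is monotone: this follows from (m) wherever DIS holds. Table 1 collects the results.

| Induced by | RS | RM | CO | MO | IN | DIS | UB | FM |
|---|---|---|---|---|---|---|---|---|
| $\mathcal C_D$, $\mathcal C_\#$ | ✓ | ✓ | f | ✓ | ✓ | – | – | – |
| $S^*$ | ✓ | i | c and f | ✗ | i | (c and f) or rc | m | ✓ |

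**Table 1.** Sufficient assumptions for each postulate. Here ✓ means that none is needed, f means consistent facts, ✗ means false, and – means not considered.

## 4 Complexity Analysis

For a multiset $\mathcal M$ and $r\in\mathcal R$, let
$$U(\mathcal M,r)=\Big\{M\in\bigcup_i\mathsf{MI}(\mathcal B_i)\ \Big|\ r\in M\Big\}.$$
The next statement contains [1, Propositions 7 and 9].

**Proposition 5.** *Deciding whether $U(\mathcal M,r)\ne\emptyset$ is NP-complete, and computing $|U(\mathcal M,r)|$ is #P-complete. Both hold even for one case with one fact.*

In [1], NP-hardness is shown by a reduction from 3SAT, and #P-hardness by analogy with a second reduction in [2]. Peñaloza and Sertkaya [7] had earlier proved the corresponding hardness results for axiom pinpointing in propositional Horn theories.

We keep the literal facts and clause atoms of the reduction in [1], but derive each clause atom from a full assignment to the variables of that clause. This is a standard way to make witnesses unique, and it lets one reduction serve both problems. The only outside result used is the counting form of the Cook–Levin theorem: for CNF formulas with at most three literals per clause, satisfiability is NP-complete and counting satisfying assignments is #P-complete (see [6]).

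## 5 Conclusion

The adjusted Shapley value is the average outcome of a simple payment procedure. Under the assumptions in Table 1, seven postulates follow by looking at one insertion order at a time. Multiset monotony fails. In an audit, a drop in the largest blame value therefore does not show that the rule set has become less inconsistent.

## References

1. Corea, C., Thimm, M., Delfmann, P.: Measuring inconsistency over sequences of business rule cases. arXiv:2103.01108 (2021). A version appeared at KR 2021. Our numbering and comments refer to the arXiv report.
2. Corea, C., Thimm, M.: On quasi-inconsistency and its complexity. Artificial Intelligence **284** (2020)
3. Corea, C., Thimm, M.: Towards inconsistency measurement in business rule bases. In: ECAI 2020. arXiv:1911.08872
4. Hunter, A., Konieczny, S.: Measuring inconsistency through minimal inconsistent sets. In: KR 2008, pp. 358–366
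5. Hunter, A., Konieczny, S.: On the measure of conflicts: Shapley inconsistency values. Artificial Intelligence **174**(14), 1007–1026 (2010)
6. Papadimitriou, C.: Computational Complexity. Addison-Wesley (1994)
7. Peñaloza, R., Sertkaya, B.: Axiom pinpointing is hard. In: International Workshop on Description Logics (2009)
8. Shapley, L.S.: A value for $n$-person games. In: Contributions to the Theory of Games II, pp. 307–317. Princeton University Press (1953)

## Appendix A: Proofs

**Proof of Proposition 1 (baseline measures).** RS and RM are immediate. By (O1), adding a rule preserves all minimal inconsistent subsets, and adding a free rule creates no new ones. This gives MO and IN. Finally, $\hat V(\mathcal M)>0$ iff some $N(\mathcal B_i)$ is non-empty. For consistent facts, (O2) shows that this holds iff some case is inconsistent. ∎

**Proof of Proposition 2 (average payments).** Let $\alpha\in B\subseteq\mathcal B$. Exactly $(|B|-1)!\,(n-|B|)!$ orders have a step $j$ with $P_j=B$ and $\alpha_j=\alpha$. Averaged over all $n!$ orders, these steps release $\mathit{CP}_\alpha(B)$. The rule $r$ receives all of it if $\alpha=r$, the fraction $1/|N(B)|$ if $\alpha$ is a fact and $r\in N(B)$, and nothing otherwise. Summing over the pairs $(B,\alpha)$ gives Definition 1. ∎

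**Proof of Proposition 3 (main result).** The released amounts telescope, so every order $\pi$ of a case $\mathcal B$ satisfies
$$\sum_{r\in\mathcal R}p_r(\pi)+d(\pi)=\mathcal I(\mathcal B)-\mathcal I(\emptyset).\tag{1}$$

*Part 1.* A sum does not depend on the order of its terms, and facts have value $0$.

*Part 2.* Let the rule $r$ be free in $\mathcal B$. By (O1) and (i), removing $r$ from a subset of $\mathcal B$ changes neither $N$ nor $\mathcal I$. So $r$ receives nothing, and deleting it from an order changes no other payment. Each order of $\mathcal B\setminus\{r\}$ arises equally often by this deletion. By Proposition 2, $r$ has value $0$, and every other rule has the same value in $\mathcal B$ as in $\mathcal B\setminus\{r\}$. Summing over the cases gives RM and IN.

*Part 3.* Under (m), all released amounts are non-negative, so (1) gives $0\le p_r(\pi)\le\mathcal I(\mathcal B)$. Average over the orders and sum over the cases.

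*Parts 4 and 5.* In both settings, every subset $B$ of a case satisfies
$$\mathcal I(B)=0\iff N(B)=\emptyset.$$
In Part 5 this is (rc), and in Part 4 it follows from (c) and (O2). In particular, $\mathcal I(\emptyset)=0$. A step with $N(P_j)=\emptyset$ also has $N(P_{j-1})=\emptyset$ by (O1), so it releases $0$. Hence $d(\pi)=0$, and (1) becomes $\sum_r p_r(\pi)=\mathcal I(\mathcal B)$. Averaging over the orders and summing over the cases gives DIS.

If every $N(\mathcal B_i)$ is empty, then all steps release $0$ and $\hat V(\mathcal M)=0$. Otherwise the total in DIS is positive, so $\hat V(\mathcal M)>0$. This completes Part 5. For consistent facts, $N(\mathcal B_i)=\emptyset$ iff $\mathcal B_i$ is consistent, which gives CO. ∎

**Proof of Proposition 4 (counterexamples).**

*Part 1.* Let $r$ be the rule $a\to\neg b$. For $\mathcal I_d$, take the single case $\mathcal B_0=\{a,b,r\}$, where $\hat V=1$. Add the rule $b\to\neg a$. The two rules have equal values by symmetry, and these sum to $1$ by DIS. So $\hat V$ drops to $1/2$.

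For $\mathcal I_{\mathsf{MI}}$, take the two cases $\{a,b,r\}$ and $\{a,b,c,r\}$. By DIS, $\hat V=2$. Add the rule $s=(c\to\neg c)$. In the first case $s$ is free, so $r$ has value $1$ and $s$ has value $0$.

The second case now has five elements and exactly two minimal inconsistent subsets, $\{a,b,r\}$ and $\{c,s\}$. Each releases one unit when its last element arrives.

- The rule $r$ receives half of the unit of $\{a,b,r\}$ if $a$ or $b$ is the last of all five elements. Otherwise it receives the whole unit.
- It receives half of the unit of $\{c,s\}$ if $c$ is the last of all five elements. Otherwise it receives none of that unit.

So in this case $r$ has value $1-\frac25\cdot\frac12+\frac15\cdot\frac12=\frac9{10}$, and $s$ has value $\frac{11}{10}$ by DIS. Over both cases, $\hat V=\max(\frac{19}{10},\frac{11}{10})<2$.

*Part 2.* By (m), $d(\pi)\ge0$ for every order of every case. If a case contains the facts $a$ and $\neg a$, then an order starting with these two discards $\mathcal I(\{a,\neg a\})$, which is positive by (c). Averaging (1) and summing over the cases gives $\sum_r v(\mathcal M,r)<\sum_i\mathcal I(\mathcal B_i)$.

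*Part 3.* The single case $\{a,\neg a,b\to c\}$ is inconsistent and its only rule is free. RM forces $\hat V=0$, which violates CO. ∎

**Proof of Proposition 5 (complexity).** Forward chaining decides consistency in polynomial time. A set is minimal inconsistent iff it is inconsistent and deleting any one element makes it consistent. So membership of a given subset of $\bigcup_i\mathcal B_i$ in $U(\mathcal M,r)$ can be tested in polynomial time. This places the two problems in NP and #P.

For hardness, let $\varphi=c_1\wedge\dots\wedge c_q$, with $q\ge1$, have one to three literals per clause. Let $X$ be the set of variables occurring in $\varphi$. We view assignments as consistent sets of literals. With new atoms $y_1,\dots,y_q$, let $\mathcal B_\varphi$ consist of:

- the facts $x$ and $\neg x$, for each $x\in X$;
- the rule $\sigma\to y_j$, for each $j$ and each assignment $\sigma$ to the variables of $c_j$ that satisfies $c_j$;
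- the rule $r=(y_1,\dots,y_q\to\neg y_1)$.

There are at most $8q+1$ rules. Write $U=U((\mathcal B_\varphi),r)$. For an assignment $\tau$ to $X$ satisfying $\varphi$, let $\tau_j$ be its restriction to the variables of $c_j$, and put
$$M_\tau=\tau\cup\{\tau_j\to y_j\mid 1\le j\le q\}\cup\{r\}.$$
Then $M_\tau$ is inconsistent and $M_\tau\setminus\{r\}$ is consistent. We show that $U$ consists exactly of the sets $M_\tau$.

Let $M\in U$. Since $M\setminus\{r\}$ is consistent, the facts of $M$ form a consistent set $\tau$, and $r$ must fire in $M$. So $M$ derives every $y_j$. No rule has a literal over $X$ as its head, so for each $j$ the set $M$ contains a rule $\sigma\to y_j$ with $\sigma\subseteq\tau$. Thus $\tau$ assigns all of $X$ and satisfies $\varphi$, and $M_\tau\subseteq M$. Minimality gives $M=M_\tau$.

Conversely, each $M_\tau$ has a minimal inconsistent subset, which must contain $r$. By the previous paragraph, this subset is some $M_{\tau'}$. Then $\tau'\subseteq\tau$, and both assign all of $X$. Hence $\tau'=\tau$ and $M_\tau\in U$.

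Therefore $|U|$ is the number of satisfying assignments of $\varphi$, which proves both hardness claims.

To use only one fact, add a new atom $t$ as a fact and replace each old fact $l$ by $t\to l$. Subsets without $t$ derive nothing. Subsets with $t$ derive $t$ and exactly the literals derived by their counterparts in $\mathcal B_\varphi$. So $|U|$ is unchanged. ∎
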